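# Daniels' theorem and weak Glivenko–Cantelli results for weighted empirical U-processes

Claude

*Autonomous unpublished manuscript*

By a theorem of Daniels, the empirical distribution function of an i.i.d. sample from a continuous law reaches $\lambda\ge1$ times the true one with probability $1/\lambda$. We ask what remains of this for empirical distribution functions of U-statistic structure of fixed order $m\ge2$. For $n$ i.i.d. observations the largest possible probability is asymptotic to $1-n^{-(m-1)/\lambda}$, uniformly in $\lambda\ge1$, and for some fixed kernel the ratio is unbounded in probability. For every fixed kernel, however, the upper logarithmic mean of these probabilities over the sample sizes is at most $(m+o(1))/\lambda$ as $\lambda\to\infty$, and the constant $m$ is best possible. In addition, for the usual monotone weights $q$ and i.i.d. observations, the weighted Glivenko–Cantelli theorem holds in probability for all kernels iff $\int_{t^2}^{t}dx/q(x)\to0$ as $t\downarrow0$.

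*AMS subject classification.* Primary 60E15, 62G30; secondary 60F15.

*Key words and phrases.* U-process, weight function, linear bound, Daniels' theorem, logarithmic mean, Spitzer series.

## 1. Introduction

As in Schneemeier (1993), let $(\xi_i)_{i\in\mathbb N}$ be i.i.d. random elements of a measurable space $Z$, and let $h\colon Z^m\to\mathbb R$ be a measurable kernel. For $n\ge m$ let $E_n$ be the set of $m$-tuples $e=(i_1,\dots,i_m)$ of distinct elements of $\{1,\dots,n\}$. Write $\xi_e=(\xi_{i_1},\dots,\xi_{i_m})$ and

$$H_n(t):=|E_n|^{-1}\sum_{e\in E_n}1(h(\xi_e)\le t),\qquad H(t):=\mathbb E H_n(t),$$

$$D_n^q:=\sup_{0<H(t)<1}\frac{|H_n(t)-H(t)|}{q(H(t))},\qquad R_n:=\sup_{H(t)>0}\frac{H_n(t)}{H(t)}.$$

A *weight function* $q$ is continuous on $[0,1]$, positive on $(0,1)$, nondecreasing on $[0,1/2]$ and symmetric about $1/2$.

If $\int_0^1dx/q(x)<\infty$, then $D_n^q\to0$ a.s. [Aerts, Janssen and Mason (1986); Helmers, Janssen and Serfling (1988)]. Schneemeier (1993) added rates and showed, with the kernel $\max$, that this condition cannot be relaxed. His positive results rest on his Proposition 4.1, which bounds $\mathbb ED_n^q$ by the corresponding expectation for $\lfloor n/m\rfloor$ independent uniform variables. In the mean, therefore, a U-process is no worse than an ordinary empirical process.

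This comparison says nothing about the linear weight, for which the expectations are infinite. Yet for $m=1$ and continuous $H$ the linear weight has an exact theory:

$$\mathbb P(R_n\ge\lambda)=1/\lambda\qquad\text{for all }n\text{ and }\lambda\ge1$$

[Daniels (1945)]. This is the standard linear bound in probability, and it gives $D_n^q\to0$ in probability whenever $t/q(t)\to0$. Is a U-process still no worse than an empirical process at this endpoint?

In Section 3 we show that it can be worse. For $m\ge2$,

$$\sup_h\mathbb P(R_n\ge\lambda)\sim1-n^{-(m-1)/\lambda}\qquad\text{as }n\to\infty,\text{ uniformly in }\lambda\ge1,$$

where the supremum also runs over the law of $\xi_1$. For a suitable fixed kernel, $R_n$ is of order $\log n$ along a subsequence. We also characterize the weights for which $D_n^q\to0$ in probability for all kernels.

In Section 4 we show that a fixed kernel can be bad only at few sample sizes. Daniels' theorem reappears in the logarithmic mean, with a new constant:

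$$\lim_{\lambda\to\infty}\ \lambda\,\sup_h\ \limsup_{N\to\infty}\frac1{\log N}\sum_{n=m}^N\frac{\mathbb P(R_n\ge\lambda)}n=m. \tag{1.1}$$

The best earlier bound for arbitrary kernels that we know is that of Hommel (1983), which holds under any dependence and gives $\mathbb P(R_n\ge\lambda)\le(1+\log|E_n|)/\lambda$. It does not tell whether the logarithm occurs for a kernel of i.i.d. observations. Related worst-case questions for multiple tests with a dependency graph are studied by Nguyen and Fithian (2025). The laws of large numbers of Arcones and Giné (1993) assume an integrable envelope, which for continuous $H$ again means $\int dx/q<\infty$. Latała and Zinn (2000) dispense with integrability, but treat strong laws for a single U-statistic.

Helmers and Ruymgaart (1988) report a linear bound for $H_n$ as a tool for generalized L-statistics. We have not been able to compare its exact form with ours. Theorem 3.3 shows that $R_n=O_{\mathbb P}(1)$ cannot hold without some restriction on the kernel.

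All proofs are in Section 5.

## 2. Basic definitions and reduction to nonnegative U-statistics

From now on $m\ge2$ is fixed, and $C$ denotes a constant depending only on $m$. Kernels need not be symmetric. In Sections 2 and 3 the $\xi_i$ are independent, but identically distributed only where this is stated. In general $R_n$ is defined with $\overline H_n:=\mathbb EH_n$ in place of $H$.

For $f\colon Z^m\to[0,\infty)$ and $t>0$ put

$$S_n(f):=|E_n|^{-1}\sum_{e\in E_n}f(\xi_e),\qquad \pi:=\overline H_n\circ h,\qquad \pi_e:=\pi(\xi_e),\qquad F_n(t):=S_n(1(\pi\le t)).$$

Since $\overline H_n$ is the distribution function of $h(\xi_e)$ for a uniformly chosen $e$,

$$\mathbb EF_n(t)\le t. \tag{2.1}$$

In particular, all $\pi_e$ are positive a.s. We have $H_n(s)\le F_n(\overline H_n(s))$, with equality if $s$ is the largest of the values $h(\xi_e)$ having a given $\pi_e$. Hence

$$R_n=\max_{0<t\le1}F_n(t)/t\ \ge1\qquad\text{a.s.} \tag{2.2}$$

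The first lemma treats small, intermediate and large $t$.

**Lemma 2.1.** *Let $0<a<b\le1$.*

(i) *$\mathbb P(\min_e\pi_e<a)\le n^ma$.*

(ii) *Let $q$ be positive and nondecreasing on $[a,b]$. Put $f:=1/q(\pi\vee a)$ on $\{\pi\le b\}$ and $f:=0$ elsewhere. Then*

$$\sup_{a\le t\le b}\frac{F_n(t)}{q(t)}\le S_n(f),\qquad \mathbb ES_n(f)\le\frac a{q(a)}+\int_a^b\frac{dx}{q(x)}.$$

(iii) *$\mathbb P(\max_{t\ge b}F_n(t)/t\ge\lambda)\le16m^2/(nb\lambda^2)$ for $\lambda\ge4$.*

For $q(t)=t$ we denote the function in (ii) by $f_{a,b}$. Thus $\mathbb ES_n(f_{a,b})\le1+\log(b/a)$.

All lower bounds come from one family of symmetric kernels on $Z=[0,1]^2$. Let $p\colon[0,1]\to[0,1]$ be measurable. Given points $(y_j,v_j)$, $j\le m$, let $y:=\min_jy_j$, let $v$ be the fractional part of $v_1+\dots+v_m$, and set

$$h_p:=\begin{cases}y,&v<p(y),\\ 1+y,&\text{otherwise.}\end{cases}$$

**Lemma 2.2.** *Let $h=h_p$ and $\xi_i=(Y_i,V_i)$, where all coordinates are independent, the $V_i$ are uniform and the $Y_i$ have continuous distributions. Put $Y_*:=\min_{i\le n}Y_i$ and $M_n:=\binom{n-1}{m-1}$. Then $\overline H_n$ is continuous, and for $0<\varepsilon<1$, on $\{p(Y_*)>0\}$,*

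$$\mathbb P\Big(H_n(Y_*)\ge(1-\varepsilon)\frac mn\,p(Y_*)\ \Big|\ Y_*\Big)\ge1-\frac1{\varepsilon^2M_np(Y_*)}.$$

*If the $Y_i$ are uniform, then for $0\le y\le1$,*

$$H(y)=m\int_0^y(1-s)^{m-1}p(s)\,ds\le m\int_0^yp(s)\,ds.$$

Unless stated otherwise, $h_p$ is used with uniform $Y_i$. By a measure isomorphism it can then be regarded as a Borel kernel of real $U(0,1)$ observations.

We use three known inequalities.

**(ES)** If $g,g_1,\dots,g_n$ are square integrable functions of $n$ independent variables and $g_i$ does not depend on the $i$th, then $\operatorname{Var}g\le\sum_i\mathbb E(g-g_i)^2$ [Efron–Stein; see Boucheron, Lugosi and Massart (2013), Theorem 3.1].

**(LW)** If the events $A_0,\dots,A_m$ are determined by independent random elements $X_0,\dots,X_m$ and $A_k$ does not depend on $X_k$, then $\mathbb P(\bigcap_kA_k)\le\prod_k\mathbb P(A_k)^{1/m}$ [Loomis–Whitney; see Finner (1992)].

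**(H)** Decreasing events of a Poisson process are nonnegatively correlated [Harris–FKG; see Last and Penrose (2017), Theorem 20.4].

## 3. Sharp linear bounds and convergence in probability

We begin with a bound for every sample size.

**Proposition 3.1.** *For all $n\ge m$ and $\lambda\ge1$,*

$$\mathbb P(R_n\ge\lambda)\le\frac{(m-1)\log n+16m^2+2}{\lambda}.$$

Let $\Gamma_n(\lambda)$ be the supremum of $\mathbb P(R_n\ge\lambda)$ over all kernels of order $m$ and all i.i.d. observations. Let $\Gamma_n^*(\lambda)$ be the same supremum over all independent observations.

**Theorem 3.2.** *As $n\to\infty$, uniformly in $\lambda\ge1$,*

$$\Gamma_n(\lambda)=(1+o(1))\big(1-n^{-(m-1)/\lambda}\big),\qquad \Gamma_n^*(\lambda)=(1+o(1))\min\Big(1,\frac{(m-1)\log n}\lambda\Big).$$

*The same holds if only symmetric kernels with continuous $\overline H_n$ are admitted.*

The kernels used for Theorem 3.2 depend on $n$ and $\lambda$, but they can be joined together.

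**Theorem 3.3.** *There are i.i.d. observations and a symmetric kernel with continuous $H$ such that*

$$\limsup_{n\to\infty}\mathbb P(R_n\ge x\log n)=1-e^{-(m-1)/x}\qquad\text{for all }x>0.$$

This identifies the correct substitute for a linear bound.

**Corollary 3.4.** *For all $n\ge m$ and $\lambda\ge1$,*

$$\mathbb P\Big(\sup_{\overline H_n>0}\frac{H_n}{\overline H_n\log(e/\overline H_n)}>\lambda\Big)\le\frac C\lambda .$$

*If $\ell>0$ is nonincreasing and $\ell(t)=o(\log(1/t))$ as $t\downarrow0$, then for the kernel of Theorem 3.3, $\sup_{H>0}H_n/(H\ell(H))$ is not bounded in probability.*

For general weight functions the answer is an integral test.

**Theorem 3.5.** *For a weight function $q$ the following statements are equivalent:*

(i) *$D_n^q\to0$ in probability for all kernels of order $m$ and all i.i.d. observations.*

(ii) *The same holds for all symmetric kernels with continuous $H$.*

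(iii) *$\displaystyle\lim_{t\downarrow0}\int_{t^2}^t\frac{dx}{q(x)}=0$.*

**Remark 3.6.**

1. Let $q(t)=t\log(1/t)(\log\log(1/t))^b$ near $0$. Convergence for all kernels holds in probability iff $b>0$, and almost surely iff $b>1$. For $m=1$ convergence in probability holds for every real $b$.

2. By (2.2), $1/R_n$ is the combination of the $p$-values $\pi_e$ proposed by Simes (1986). So for i.i.d. data the worst-case size of his test at nominal level $\alpha$ is asymptotic to $1-n^{-(m-1)\alpha}$. Our examples spread the probability evenly over $\log t$, as extremal examples for Hommel's inequality do. Here a single observation has to produce this effect.

3. The kernel $\max$, which is extremal for almost sure convergence, satisfies a linear bound. More generally, let the $\xi_i$ be real and i.i.d., let $h$ be nondecreasing in each variable, and let $\rho_n$ be the ratio $R_n$ for the ordinary empirical distribution function. Replacing the empirical measure by the true one in one coordinate at a time gives $R_n\le n^m|E_n|^{-1}\rho_n^m=O_{\mathbb P}(1)$.

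## 4. Logarithmic means for a fixed kernel in the i.i.d. case

In this section the $\xi_i$ are i.i.d. We first consider an arbitrary kernel $f\ge0$ with finite mean $\mu$. Write $S_n=S_n(f)$, and for $n>m$ let $S_n^i$ be the U-statistic computed from the $n-1$ observations other than $\xi_i$. We need a sharp bound for

$$T(y):=\sum_{n\ge m}\frac1n\,\mathbb P(S_n\ge y),\qquad y>0.$$

For sample means such series are governed by the identity of Spitzer (1956). The next two lemmas take its place. The first gives the right order.

**Lemma 4.1.** *For all $y>0$,*

$$\sum_{n>m}\frac1n\operatorname{Var}(S_n\wedge y)\le2\mu y .$$

*Consequently $T(y)\le9\mu/y$ for $y\ge2\mu$.*

The second is in the spirit of the inequality of Hoffmann-Jørgensen (1974). It bounds the probability that a large value survives the removal of any one observation.

**Lemma 4.2.** *Let $\kappa:=(m+1)^{-m(m+1)}$ and $c:=\kappa/(2m+2)$. For $n>m$ and $z>0$,*

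$$\mathbb P\Big(\min_{i\le n}S_n^i\ge z\Big)\le\frac2\kappa\,\mathbb P(S_n\ge cz)^{1+1/m}.$$

**Proposition 4.3.** *If $r:=\mu/y\le1/2$, then $T(y)\le r\,(1+Cr^{1/(2m+1)})$.*

We now return to the ratio $R_n$.

**Theorem 4.4.** *There is a $C=C(m)$ such that, with*

$$\beta(\lambda):=\frac m\lambda\big(1+C\lambda^{-1/(2m+2)}\big),$$

*the following hold for every kernel and every $\lambda\ge1$:*

(i) *$\displaystyle\sum_{n=m}^N\frac1n\,\mathbb P(R_n\ge\lambda)\le\beta(\lambda)\log N+C$ for all $N\ge m$.*

(ii) *$\displaystyle\limsup_{N\to\infty}\frac1{\log N}\sum_{n=m}^N\frac1n\,1(R_n\ge\lambda)\le\beta(\lambda)$ a.s.*

**Corollary 4.5.** *Let $q$ be a weight function with $t/q(t)\to0$ as $t\downarrow0$. For every kernel, almost surely, each of the sets $\{n\colon D_n^q>\varepsilon\}$, $\varepsilon>0$, has logarithmic density zero. If $H$ is continuous, the condition on $q$ is also necessary.*

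We end the section by showing that the factor $m$ in Theorem 4.4 cannot be reduced.

**Example.** Take $h=h_p$ with $p(y)=y^{m-1}\log(e/y)$. Then $p\le1$, and $yp(y)/\int_0^yp\to m$ as $y\downarrow0$. The variable $nY_*$ converges in law to a standard exponential, so $M_np(Y_*)\to\infty$ in probability. By Lemma 2.2, for every $\varepsilon>0$ we have $R_n\ge(1-\varepsilon)m/(nY_*)$ with probability tending to $1$. Therefore

$$\liminf_{n\to\infty}\mathbb P(R_n\ge\lambda)\ge1-e^{-m/\lambda}\qquad\text{for all }\lambda\ge1.$$

Together with Theorem 4.4(i) this proves (1.1).

## 5. Proofs

**Proof of Lemma 2.1.** Part (i) follows from (2.1) and $|E_n|\le n^m$.

In (ii), $\pi_e\le t$ and $a\le t\le b$ imply $f(\xi_e)\ge1/q(t)$, which gives the first inequality. Moreover, $f$ is a nonincreasing function of $\pi$, and by (2.1) the variable $\pi_e$, with $e$ chosen uniformly, is stochastically larger than a uniform variable. This gives the second.

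For (iii), note that each $e$ shares an index with at most $m^2|E_n|/n$ tuples. Hence $\operatorname{Var}F_n(t)\le m^2t/n$. If $F_n(t)\ge\lambda t$ for some $t\ge b$, then $F_n(2^jb)\ge\lambda2^{j-1}b$ for some $j\ge1$. For $\lambda\ge4$ this exceeds the mean by at least $\lambda2^jb/4$. By Chebyshev's inequality the probability is at most $\sum_{j\ge1}16m^2/(n2^jb\lambda^2)$. □

**Proof of Lemma 2.2.** Continuity and the formula for $H$ follow from the definition, since $v$ is uniform and independent of $y$.

Condition on all the $Y_i$. Only the $M_n$ index sets containing the index of $Y_*$ can contribute to $H_n(Y_*)$. Of two different such sets, each contains an index missing from the other. So the corresponding fractional parts are pairwise independent and uniform. Thus $\binom nmH_n(Y_*)$ is a sum of $M_n$ pairwise independent Bernoulli variables with mean $p(Y_*)$. Since $M_n/\binom nm=m/n$, Chebyshev's inequality gives the claim. □

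**Proof of Proposition 3.1.** We may assume $\lambda\ge4$. Put $a:=1/(\lambda n^m)$ and $b:=1/(\lambda n)$. By (2.2) and Lemma 2.1(i) and (iii),

$$\mathbb P(R_n\ge\lambda)\le\frac{16m^2+1}\lambda+\mathbb P\Big(\max_{a\le t\le b}\frac{F_n(t)}t\ge\lambda\Big). \tag{5.1}$$

Now apply Markov's inequality to $S_n(f_{a,b})$, whose mean is at most $1+(m-1)\log n$. □

**Proof of Theorem 3.2.** Put $u:=(m-1)\log n/\lambda$. All $o(1)$ terms below are uniform in $\lambda$. By concavity, $(1-e^{-su})/(1-e^{-u})$ lies between $1$ and $s$ for all $s>0$. So a factor $1+o(1)$ in the exponent changes $1-e^{-u}$ only by a factor $1+o(1)$.

*Part 1: upper bounds.* The bound for $\Gamma_n^*$ follows from Proposition 3.1. For $\Gamma_n$ we may assume $\lambda\ge(\log n)^{3/4}$, since otherwise $1-e^{-u}=1-o(1)$. As $1-e^{-u}\ge\min(1,u)/2$, the first term in (5.1) is then $o(1-e^{-u})$.

Split $[a,b]$ into $J:=\lceil(\log n)^{1/2}\rceil$ intervals of logarithmic length $L:=(m-1)\log n/J$. Let $f_1,\dots,f_J$ be the corresponding functions from Lemma 2.1(ii), with $q(t)=t$. Each has mean at most $L+1$, and the second term in (5.1) is at most $\mathbb P(\max_jS_n(f_j)\ge\lambda)$.

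Let $\nu$ be a Poisson variable with mean $n':=n+n^{2/3}$, independent of $(\xi_i)$, and put

$$\tilde S_j:=|E_n|^{-1}\sum_{e\in E_\nu}f_j(\xi_e).$$

These are increasing functionals of the Poisson process $\sum_{i\le\nu}\delta_{\xi_i}$. Since $\mathbb E|E_\nu|=(n')^m$, Markov's inequality gives

$$\mathbb P(\tilde S_j\ge\lambda)\le w:=\frac{(n')^m}{|E_n|}\,\frac{L+1}\lambda .$$

Here $w=o(1)$ and $Jw=(1+o(1))u$. On $\{\nu\ge n\}$ we have $\tilde S_j\ge S_n(f_j)$. Hence, by (H),

$$\mathbb P(\nu\ge n)\,\mathbb P\big(\max_jS_n(f_j)\ge\lambda\big)\le1-(1-w)^J=1-e^{-(1+o(1))u}.$$

Since $\mathbb P(\nu\ge n)\to1$, the upper bound follows.

*Part 2: lower bounds.* For large $n$ define

$$\varepsilon:=(\log n)^{-1/3},\qquad\alpha:=\frac{n\lambda}{1-\varepsilon},\qquad y_0:=\frac1\alpha\log\frac{M_n}{\log n},\qquad p(y):=e^{\alpha(y-y_0)}1(y\le y_0). \tag{5.2}$$

Then $0<y_0<1$ and $ny_0=(1+o(1))u$. For $0<y\le y_0$,

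$$M_np(y)\ge\log n,\qquad\int_0^yp=\frac{p(y)-p(0)}\alpha\le\frac{p(y)}\alpha .$$

Use the kernel $h_p$. By Lemma 2.2, on $\{Y_*\le y_0\}$ we have, with conditional probability at least $1-\varepsilon$,

$$R_n\ge\frac{H_n(Y_*)}{H(Y_*)}\ge\frac{(1-\varepsilon)\alpha}n=\lambda .$$

As $\mathbb P(Y_*\le y_0)\ge1-e^{-ny_0}$, this proves the lower bound for $\Gamma_n$.

For $\Gamma_n^*$ keep the kernel, but take $Y_1$ uniform on $[0,1/n]$ and the other $Y_i$ uniform on $[1/n,1]$. Then $Y_*=Y_1$ and $\overline H_n(y)=m\int_0^yp$ for $y\le1/n$. The same argument applies, now with $\mathbb P(Y_*\le y_0)=\min(1,ny_0)$. □

**Proof of Theorem 3.3.** The inequality "$\le$" holds for every kernel by Theorem 3.2.

Let $(x_k)$ be a sequence of positive rationals in which each positive rational occurs infinitely often. Denote by $\alpha_k,y_k,p_k$ the objects in (5.2) for $n=n_k$ and $\lambda=\lambda_k:=x_k\log n_k$. For fixed $x_k$ we have $y_k\to0$ as $n_k\to\infty$. So we can choose $n_k\uparrow\infty$ inductively with

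$$\lambda_k\ge k,\qquad y_{k+1}\le\min\big(y_k/2,\ p_k(0)/\alpha_k\big).$$

Let $p:=p_k$ on $(y_{k+1},y_k]$ for each $k$, and $p:=0$ elsewhere. On the $k$th interval,

$$\int_0^yp\le y_{k+1}+\frac{p_k(y)-p_k(0)}{\alpha_k}\le\frac{p(y)}{\alpha_k}.$$

For $n=n_k$ we also have $\mathbb P(Y_*\le y_{k+1})\le n_k/\alpha_k\le1/k$. So Part 2 of the preceding proof applies to $h_p$ and gives

$$\mathbb P(R_{n_k}\ge x_k\log n_k)\ge1-e^{-(m-1)/x_k}-o(1).$$

This proves "$\ge$" for rational $x$, and monotonicity extends it to all $x>0$. □

**Proof of Corollary 3.4.** Assume $\lambda\ge4$. The range $\overline H_n\ge1/n$ is covered by Lemma 2.1(iii) with $b=1/n$. An exceedance in the range $\overline H_n<1/n$ forces $R_n\ge\lambda(1+\log n)$, and Proposition 3.1 applies.

By Lemma 2.1(i), with probability at least $1-1/n$ the supremum $R_n$ is attained where $H\ge n^{-m-1}$. In that case $\sup H_n/(H\ell(H))\ge R_n/\ell(n^{-m-1})$. Since $\ell(n^{-m-1})=o(\log n)$, Theorem 3.3 gives the second claim. □

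**Proof of Theorem 3.5.** For $t,\delta\le1/2$ put

$$I(t):=\int_{t^2}^t\frac{dx}{q(x)},\qquad\omega(\delta):=\sup_{0<t\le\delta}\frac t{q(t)}.$$

*(iii) ⇒ (i).* Since $I(t)\ge(t-t^2)/q(t)$, we have $\omega(\delta)\to0$ as $\delta\downarrow0$. With $a:=n^{-m-1}$ and $b:=1/n$,

$$\frac a{q(a)}+\int_a^b\frac{dx}{q(x)}\le\omega(a)+\sum_{j=0}^{m-1}I\big(n^{-2^j}\big)\to0 .$$

By Lemma 2.1(i) and (ii), $\sup_{0<t\le1/n}F_n(t)/q(t)\to0$ in probability. Using $|H_n-H|\le\max(H_n,H)$, we obtain

$$\sup_{0<H\le\delta}\frac{|H_n-H|}{q(H)}\le o_{\mathbb P}(1)+\omega(\delta)\max_{t\ge1/n}\frac{F_n(t)}t .$$

The last maximum does not depend on $\delta$ and is bounded in probability by Lemma 2.1(iii).

If $F_n^-$ denotes $F_n$ for the kernel $-h$, then

$$1-H_n(s)\le F_n^-(1-H(s))\qquad\text{whenever }H(s)<1. \tag{5.3}$$

So the range $H\ge1-\delta$ is treated in the same way. On $\{\delta\le H\le1-\delta\}$ we use the unweighted theorem $\|H_n-H\|_\infty\to0$ a.s., which is the case $q\equiv1$ of the result quoted in Section 1. Letting $n\to\infty$ and then $\delta\downarrow0$ gives (i).

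The implication (i) ⇒ (ii) is trivial.

*(ii) ⇒ (iii).* If $H$ is continuous, it takes all sufficiently small positive values at points where $H_n=0$. Hence

$$D_n^q\ge\limsup_{t\downarrow0}t/q(t)\qquad\text{a.s.} \tag{5.4}$$

So (ii) implies $\omega(\delta)\to0$. Suppose that $I(t_k)\ge2d>0$ for some sequence $t_k\downarrow0$. Discarding finitely many terms, we may assume $n_k:=\lfloor d/t_k\rfloor\ge m+2$ and $y_k:=d/n_k<1$.

The points of $[t_k^2,t_k]$ where $q>1/n_k$ contribute at most $n_kt_k\le d$ to $I(t_k)$. Since $q$ is monotone and continuous, there is a $b_k\le t_k$ with

$$q(b_k)\le\frac1{n_k},\qquad\int_{t_k^2}^{b_k}\frac{dx}{q(x)}=d .$$

Define $G_k\colon[0,y_k]\to[t_k^2,b_k]$ by $\int_{t_k^2}^{G_k(y)}dx/q(x)=n_ky$. Then $G_k'=n_kq(G_k)\le1$.

Pass to a subsequence with $my_{k+1}\le t_k^2$. Let $p:=G_k'/m$ on $(y_{k+1},y_k]$ for each $k$, and $p:=0$ elsewhere. For the kernel $h_p$ and $y$ in the $k$th interval,

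$$0<H(y)\le my_{k+1}+G_k(y)-t_k^2\le G_k(y)\le t_k,$$

$$M_{n_k}p(y)\ge\binom{n_k}mq(t_k^2)\ge\binom{n_k}2q(t_k^2).$$

The last expression tends to infinity, because $n_kt_k\to d$ and $q(t)/t\to\infty$.

For $n=n_k$ we have $\mathbb P(y_{k+1}<Y_*\le y_k)\to1-e^{-d}$. On this event, by Lemma 2.2 with $\varepsilon=1/2$,

$$H_{n_k}(Y_*)\ge\tfrac12q(G_k(Y_*))\ge\tfrac12q(H(Y_*))$$

with conditional probability tending to $1$. In that case $D_{n_k}^q\ge1/2-\omega(t_k)$, which contradicts (ii). □

**Proof of Lemma 4.1.** Each $S_n^i$ has the law of $S_{n-1}$, and

$$S_n=\frac1n\sum_{i=1}^nS_n^i. \tag{5.5}$$

Let $\varphi(s):=2\int_0^s(x\wedge y)\,dx$. For $s,s'\ge0$,

$$\varphi(s')-\varphi(s)-\varphi'(s)(s'-s)=2\int_s^{s'}(x\wedge y-s\wedge y)\,dx\ge(s'\wedge y-s\wedge y)^2 .$$

Take $s=S_n$ and $s'=S_n^i$ and sum over $i$. The linear terms cancel by (5.5), so (ES) gives

$$\operatorname{Var}(S_n\wedge y)\le n\,[\mathbb E\varphi(S_{n-1})-\mathbb E\varphi(S_n)].$$

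After division by $n$ the right-hand side telescopes, and its sum is at most $\mathbb E\varphi(S_m)\le2\mu y$.

For $y\ge2\mu$, Chebyshev's inequality gives $\mathbb P(S_n\ge y)\le4y^{-2}\operatorname{Var}(S_n\wedge y)$. So the terms of $T(y)$ with $n>m$ sum to at most $8\mu/y$. The term $n=m$ is at most $\mu/y$. □

**Proof of Lemma 4.2.** Symmetrizing $f$ changes none of the statistics, so we may regard the $e$ as $m$-element sets. Give $e$ the weight $w(e):=f(\xi_e)/\binom{n-1}m$. Then

$$S_n^i=\sum_{e\not\ni i}w(e),\qquad\sum_ew(e)=\frac n{n-m}S_n\le(m+1)S_n .$$

Let $\chi$ be a uniformly random coloring of $\{1,\dots,n\}$ with the colors $0,\dots,m$, independent of the sample. Let $w_k$ be the total weight of the sets that contain no index of color $k$.

Fix a sample in $B:=\{\min_iS_n^i\ge z\}$. The probability distributions $Q_i(e):=w(e)1(i\notin e)/S_n^i$ satisfy $Q_i\le w/z$. Independently of $\chi$, draw $e_0=\{i_1<\dots<i_m\}$ from $Q_1$, and then draw $e_k$ from $Q_{i_k}$ for $k=1,\dots,m$. Then $e_0\cap\dots\cap e_m=\varnothing$. The law of each $e_k$ is a mixture of the $Q_i$, so it is at most $w/z$.

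Let $A$ be the event that, for every $k$, the set $e_k$ contains no index of color $k$. Each of the at most $m(m+1)$ indices in $\bigcup_ke_k$ is missing from some $e_k$. If each receives such a color $k$, then $A$ occurs. Thus $A$ has probability at least $\kappa$.

It follows that the conditional probability of $A$ given $\chi$ is at least $\kappa/2$ for a set of colorings of probability at least $\kappa/2$. This conditional probability is at most $w_k/z$ for every $k$. Integrating over the sample, we get

$$\frac\kappa2\,\mathbb P(B)\le\mathbb P\big(w_k\ge\kappa z/2\text{ for }k=0,\dots,m\big).$$

Now condition on $\chi$ and group the observations by color. The event $\{w_k\ge\kappa z/2\}$ does not depend on the group of color $k$, and it is contained in $\{S_n\ge cz\}$. By (LW), the right-hand side is at most $\mathbb P(S_n\ge cz)^{(m+1)/m}$. □

**Proof of Proposition 4.3.** For $n>m$ consider

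$$\Delta_n:=\frac1n\sum_{i=1}^n(S_n^i-y)_+-(S_n-y)_+ .$$

By (5.5), $\Delta_n\ge0$, and $\Delta_n=n^{-1}\sum_i(y-S_n^i)_+$ on $\{S_n\ge y\}$. So for $0<\delta<1$,

$$\frac{(1-\delta)y}n\,\mathbb P\Big(S_n\ge y,\ \min_iS_n^i<\delta y\Big)\le\mathbb E\Delta_n=\mathbb E(S_{n-1}-y)_+-\mathbb E(S_n-y)_+ .$$

Sum over $n>m$ and use $y\,\mathbb P(S_m\ge y)+\mathbb E(S_m-y)_+\le\mu$. Together with Lemma 4.2 this gives

$$T(y)\le\frac r{1-\delta}+\frac2\kappa\sum_{n>m}\frac1n\,\mathbb P(S_n\ge c\delta y)^{1+1/m}.$$

If $c\delta\ge2r$, Markov's inequality and Lemma 4.1 bound the last sum by $9\,(r/(c\delta))^{1+1/m}$.

Choose $\delta:=r^{1/(2m+1)}$, so that $(r/\delta)^{1+1/m}=r\delta$. There is an $r_0(m)>0$ such that $\delta\le1/2$ and $c\delta\ge2r$ for $0<r\le r_0$. For these $r$ we obtain $T(y)\le r(1+C\delta)$. For the remaining $r\le1/2$ the claim follows from Lemma 4.1. □

**Proof of Theorem 4.4.** (i) Put $\gamma:=1/(2m+2)$ and $L:=\lambda^\gamma$. After enlarging $C$, the claim is trivial for bounded $\lambda$. So we may assume $(L+1)/\lambda\le1/2$.

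Let $t_k:=e^{-kL}$ and $K:=\lceil m\log N/L\rceil$, so that $t_K\le N^{-m}$. By (2.2) and Lemma 2.1(i) and (ii),

$$\mathbb P(R_n\ge\lambda)\le\Big(\frac nN\Big)^m+\sum_{k=0}^{K-1}\mathbb P\big(S_n(f_{t_{k+1},t_k})\ge\lambda\big).$$

Because $h$ and $H$ are fixed, the kernels $f_{t_{k+1},t_k}$ do not depend on $n$. Their means are at most $L+1$, and $((L+1)/\lambda)^{1/(2m+1)}\le2\lambda^{-\gamma}$. Proposition 4.3 therefore yields

$$\sum_{n=m}^N\frac{\mathbb P(R_n\ge\lambda)}n\le1+\Big(\frac{m\log N}L+1\Big)\frac{L+1}\lambda\,(1+C\lambda^{-\gamma}).$$

Since $(L+1)/L=1+\lambda^{-\gamma}$, this proves (i).

(ii) We use the covariance method familiar from almost sure central limit theory [Lacey and Philipp (1990)]. The case $\lambda=1$ is trivial, so let $1\le\lambda'<\lambda$. Let $\psi$ be $0$ on $[0,\lambda']$, $1$ on $[\lambda,\infty)$ and linear in between. Then

$$0\le\psi(x)-\psi((1-\theta)x)\le\frac{\theta\lambda}{\lambda-\lambda'}\qquad\text{for }x\ge0,\ 0\le\theta\le1 .$$

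For $m\le k\le n$ define $R_{n,k}$ by the maximum in (2.2), after deleting from $F_n$ all tuples that meet $\{1,\dots,k\}$ and keeping the normalization. Then $R_{n,k}$ is independent of $R_k$.

Let $\tau$ be the smallest maximizer of $F_n(t)/t$. Among the tuples with $\pi_e\le\tau$, let $\theta$ be the proportion that meet $\{1,\dots,k\}$. Then $(1-\theta)R_n\le R_{n,k}\le R_n$. Since $\tau$ is a symmetric function of the sample, exchangeability gives $\mathbb E\theta\le mk/n$. Hence

$$|\operatorname{Cov}(\psi(R_k),\psi(R_n))|\le\mathbb E|\psi(R_n)-\psi(R_{n,k})|\le\frac{m\lambda}{\lambda-\lambda'}\cdot\frac kn .$$

Thus $A_N:=\sum_{n=m}^N\psi(R_n)/n$ has variance $O(\log N)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $(A_N-\mathbb EA_N)/\log N\to0$ a.s. along $N_j:=\lceil e^{j^2}\rceil$.

Since $A_N$ is nondecreasing and $\log N_{j+1}/\log N_j\to1$, part (i) gives $\limsup_NA_N/\log N\le\beta(\lambda')$ a.s. Finally let $\lambda'\uparrow\lambda$ along a sequence. □

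**Proof of Corollary 4.5.** Let $R_n^-$ be the ratio for the kernel $-h$, and let $\omega$ be as in the proof of Theorem 3.5. By (2.2) and (5.3),

$$D_n^q\le\omega(\delta)\max(R_n,R_n^-)+\|H_n-H\|_\infty/q(\delta).$$

The last term tends to $0$ a.s. By Theorem 4.4(ii), for small $\delta$ the set $\{n\colon D_n^q>2\varepsilon\}$ has upper logarithmic density at most $2\beta(\varepsilon/\omega(\delta))$ a.s. Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$ along sequences. Necessity follows from (5.4). □

## References

Aerts, M., Janssen, P. and Mason, D. (1986). Glivenko–Cantelli convergence for weighted empirical and quantile processes of U-statistic structure. *Probab. Theory Math. Statist.* **1** 23–30.

Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21** 1494–1542.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

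Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London Ser. A* **183** 405–435.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** 1893–1901.

Helmers, R., Janssen, P. and Serfling, R. (1988). Glivenko–Cantelli properties of some generalized empirical DF's and strong convergence of generalized L-statistics. *Probab. Theory Related Fields* **79** 75–93.

Helmers, R. and Ruymgaart, F. H. (1988). Asymptotic normality of generalized L-statistics with unbounded scores. *J. Statist. Plann. Inference* **19** 43–53.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52** 159–186.

Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical J.* **25** 423–430.

Lacey, M. T. and Philipp, W. (1990). A note on the almost sure central limit theorem. *Statist. Probab. Lett.* **9** 201–205.

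Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge Univ. Press.

Latała, R. and Zinn, J. (2000). Necessary and sufficient conditions for the strong law of large numbers for U-statistics. *Ann. Probab.* **28** 1908–1924.

Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. Preprint.

Schneemeier, W. (1993). Weak convergence and Glivenko–Cantelli results for weighted empirical U-processes. *Ann. Probab.* **21** 1170–1184.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* **73** 751–754.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82** 323–339.
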